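# COERCIVE SEMIALGEBRAIC QUASI-VARIATIONAL INEQUALITIES WITHOUT JUMPS ARE GENERICALLY SOLVABLE

Claude

*Autonomous unpublished manuscript*

We study the generalised quasi-variational inequality in $\mathbf R^n$ whose constraint $\Gamma$ and locally bounded operator $\Phi$ are semialgebraic multifunctions with nonempty closed convex values. Neither upper nor lower semicontinuity is assumed, and the fixed points of $\Gamma$ need not form a closed set. We require instead that the data have *no jumps*: their left and right limits agree along every analytic arc not contained in a fixed algebraic hypersurface. We prove that, for almost every $(a,q)$, the problem with data $\Gamma+a$, $\Phi+q$ has a solution provided that it is coercive. If $\Phi$ is single-valued, the number of solutions is odd. Conversely, a semialgebraic constraint with a jump, whose values meet a fixed compact set, gives a robustly unsolvable coercive problem once free variables are adjoined. We also treat constraints built from the range or kernel of an analytic matrix of varying rank.

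## 1. INTRODUCTION

For multifunctions $\Gamma,\Phi:\mathbf R^n\to2^{\mathbf R^n}$, the generalised quasi-variational inequality $\mathrm{GQVI}(\Gamma,\Phi)$ asks for a pair $(x,z)$ with
$$x\in\Gamma(x),\qquad z\in\Phi(x),\qquad \langle z,x-y\rangle\leqslant0\quad\text{for all } y\in\Gamma(x).$$
The existence theorem of Chan and Pang [9] requires $\Gamma$ to be lower and upper semicontinuous, and $\Phi$ to be upper semicontinuous. Cubiotti [11] weakened the assumption on $\Phi$. Cubiotti and Yuan [13] then replaced the upper semicontinuity of $\Gamma$ by a condition on its fixed points. On the whole space, their result reads as follows.

**Theorem 1.1.** [13, Theorem 1.3]. *The problem $\mathrm{GQVI}(\Gamma,\Phi)$ is solvable under the following conditions:*

(i) *the values of $\Phi$ are nonempty and compact, and they are convex at the fixed points of $\Gamma$;*

(ii) *the set $\{x:\inf_{z\in\Phi(x)}\langle z,w\rangle\leqslant0\}$ is closed for every $w\in\mathbf R^n$;*

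(iii) *$\Gamma$ is convex-valued and lower semicontinuous, and its fixed points form a closed set;*

(iv) *some compact set $K$ meets every $\Gamma(x)$ and has this property: if $x\in\Gamma(x)\setminus K$ and $z\in\Phi(x)$, then $\langle z,x-y\rangle\geqslant0$ for some $y\in\Gamma(x)\cap K$.*

We call a problem *coercive* when (iv) holds. This is automatic if $\Gamma$ has nonempty values and bounded range. Condition (iii) has since been used for games and quasi-equilibrium problems [8, 10, 12].

Each half of (iii) excludes some very simple constraints. The range of a polynomial matrix $V(x)$ is lower semicontinuous in $x$, but its fixed points need not form a closed set. The kernel has closed graph, but need not be lower semicontinuous. To see what can be hoped for without (iii), write
$$Q(a,q)=\mathrm{GQVI}(\Gamma+a,\ \Phi+q),\qquad a,q\in\mathbf R^n,$$
and compare two coercive problems on the line.

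**(A)** Let $\Phi(x)=x-1$, $\Gamma(1)=\{0\}$, and $\Gamma(x)=\mathbf R$ for $x\neq1$. Then $Q(0,0)$ has no solution, but $Q(a,q)$ has one whenever $q\ne0$.

**(B)** Let $\Phi(x)=x+1$, $\Gamma(x)=\{1\}$ for $x<0$, and $\Gamma(x)=\mathbf R$ for $x>0$. The choice $\Gamma(0)=\{1\}$ makes $\Gamma$ lower semicontinuous, and $\Gamma(0)=\mathbf R$ makes it upper semicontinuous. In both cases $Q(a,q)$ has no solution for $|a|,|q|<1$.

**Problem A.** Which discontinuities of the data are compatible with the solvability of $Q(a,q)$ for almost every $(a,q)$?

We answer this question for semialgebraic data, that is, for multifunctions whose graphs are finite unions of sets given by finitely many polynomial equations and inequalities. Limits and continuity of set-valued maps are understood in the sense of Painlevé and Kuratowski.

**Definition.** A multifunction $\Psi:\mathbf R^n\to2^{\mathbf R^k}$ with nonempty closed convex values has *no jumps* if there is a nonzero polynomial $h$ such that the two limits below exist and
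$$\lim_{t\to0^-}\Psi(\gamma(t))=\lim_{t\to0^+}\Psi(\gamma(t))$$
for every real analytic $\gamma:(-1,1)\to\mathbf R^n$ with $h\circ\gamma\not\equiv0$.

The common limit may depend on the arc, and it need have no relation to $\Psi(\gamma(0))$. Continuous multifunctions have no jumps. Neither do ranges and kernels of polynomial matrices, nor bounded rational functions such as $x_1x_2/(x_1^2+x_2^2)$, however they are defined where the denominator vanishes. Our main result is the following.

**Theorem 1.2.** *Let $\Gamma,\Phi_0,\Phi_1:\mathbf R^n\to2^{\mathbf R^n}$ have nonempty closed convex values, and let $\Phi=\Phi_0+\Phi_1$. Let $S$ be the closure of the set of points where $\Gamma$ or $\Phi_0$ is discontinuous. Suppose that:*

(i) *$\Gamma$ and $\Phi_0$ are semialgebraic and have no jumps, and $\Phi_0$ is locally bounded;*

(ii) *$\Phi_1$ is upper semicontinuous with compact values, and its restriction to $S$ is single-valued and locally Lipschitz.*

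*Then, for all $(a,q)$ outside a Lebesgue null subset of $\mathbf R^{2n}$, the problem $Q(a,q)$ has a solution if it is coercive. If $\Phi_1=0$ and $\Phi_0$ is single-valued, the null set can be chosen so that these problems have a finite, odd number of solutions.*

No jump of the constraint can be allowed, in the following sense.

**Theorem 1.3.** *Let $\Gamma:\mathbf R^n\to2^{\mathbf R^k}$ be semialgebraic, with closed convex values that all meet one compact set. Put $\Gamma^\sharp(x,y)=\mathbf R^n\times\Gamma(x)$ for $(x,y)\in\mathbf R^n\times\mathbf R^k$. Let $\mathcal O$ be the class of semialgebraic maps $\Phi:\mathbf R^{n+k}\to\mathbf R^{n+k}$ that have no jumps and differ from the identity by a bounded map.*

(a) *If $\Gamma$ has no jumps and $\Phi\in\mathcal O$, then $\mathrm{GQVI}(\Gamma^\sharp+a,\Phi+q)$ has an odd number of solutions for almost every $(a,q)$.*

(b) *If $\Gamma$ has jumps, there is $\Phi\in\mathcal O$ such that $\mathrm{GQVI}(\Gamma^\sharp+a,\Phi+q)$ has no solution for any $(a,q)$ in a neighbourhood of $(0,0)$.*

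When the discontinuities come from changes of rank, $\Gamma$ need not be semialgebraic. Let $\mathcal G_l$ be the set of all linear subspaces of $\mathbf R^l$, identified with the compact algebraic set of orthogonal projection matrices. Subspaces of different dimensions lie in different components of $\mathcal G_l$.

**Theorem 1.4.** *Let $V$ be a real analytic matrix function on $\mathbf R^n$ with $l$ rows, and let $\rho:\mathbf R^n\to\mathbf R^p$ be locally Lipschitz. Let $\Lambda:\mathbf R^p\times\mathcal G_l\to2^{\mathbf R^n}$ be continuous and semialgebraic, with nonempty closed convex values, and put*
$$\Gamma(x)=\Lambda(\rho(x),\operatorname{ran}V(x)).$$
*Let $\Phi$ be upper semicontinuous with nonempty compact convex values. Suppose that its restriction to the set where the rank of $V$ is below its maximum is single-valued and locally Lipschitz. Then, for almost every $(a,q)$, the problem $Q(a,q)$ has a solution if it is coercive.*

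The closest earlier work on changes of rank concerns incomplete markets, where Hart [17] found the phenomenon seen in (A). Duffie and Shafer [16] proved generic existence of equilibria by perturbing the endowments together with the matrix. The fixed point theorems on Grassmannians in [19, 20] serve the same purpose. Bottazzi [6] kept the matrix fixed under a transversality condition. Bich [1, 2] extended Brouwer's theorem to certain discontinuous maps and obtained approximate equilibria. From this literature we take the use of degree modulo 2 and the idea of discarding degenerate solutions by a dimension count. In Theorem 1.4 the matrix is neither perturbed nor assumed transversal, and in Theorems 1.2 and 1.3 no representation of the discontinuities is given.

The main step is Proposition 2.3, which shows that a semialgebraic multifunction has no jumps exactly when it becomes continuous after blowing up. It is modelled on the theory of arc-analytic functions of Kurdyka [21] and Bierstone and Milman [3] (see also [7]). The selection argument of Cubiotti and Yuan can then be carried out on the blown-up space.

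## 2. PRELIMINARIES

We write $B_r$ and $\overline B_r$ for the open and closed balls of radius $r$ about the origin. Let $\mathcal C_k$ be the space of nonempty closed convex subsets of $\mathbf R^k$, and let $P_C$ be the metric projection onto $C\in\mathcal C_k$. We use the following facts from [25, Chapters 4 and 5].

- The space $\mathcal C_k$ is metrisable, and convergence in it is pointwise convergence of distance functions.
- The sets meeting a given compact set form a compact subset of $\mathcal C_k$.
- The map $(C,w)\mapsto P_C(w)$ is continuous.
- A map into $\mathcal C_k$ is continuous if and only if it is lower semicontinuous and has closed graph.

For semialgebraic geometry we refer to [5]. If $\Psi$ is semialgebraic, so are $\operatorname{dist}(w,\Psi(x))$ and $P_{\Psi(x)}(w)$, by the Tarski–Seidenberg theorem.

Manifolds are smooth, have no boundary, and are embedded in Euclidean spaces. A map is *$\sigma$-Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. This class is closed under composition and pairing, and it contains the locally Lipschitz maps. It also contains the semialgebraic maps, since these are $C^1$ on the strata of a finite stratification. A $\sigma$-Lipschitz map from a null subset of an $N$-manifold into $\mathbf R^N$ has null image.

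Let $G$ be a continuous map from an $N$-manifold into $\mathbf R^N$ with compact zero set. Then $G$ has a degree $\deg_2G\in\mathbf Z/2$ over $0$ (see [15, Chapter VIII, §4]). The degree is invariant under homotopies with compact zero set. If $G$ is $C^1$ with invertible derivative near each zero, then $\deg_2G$ is the parity of the number of zeros.

A *modification* is a proper smooth map $\pi:M\to\mathbf R^n$ from an $n$-manifold, together with a closed null set $\Sigma\subseteq\mathbf R^n$, such that $E=\pi^{-1}(\Sigma)$ is null in $M$ and $\pi:M\setminus E\to\mathbf R^n\setminus\Sigma$ is a diffeomorphism. We call it *algebraic* if $M$ is a nonsingular real algebraic set, $\Sigma$ is algebraic, $\pi$ is polynomial, and $\pi^{-1}$ is given on $\mathbf R^n\setminus\Sigma$ by rational functions whose denominators do not vanish there.

For an algebraic modification and an analytic arc $\gamma$ not contained in $\Sigma$,
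$$\text{the two-sided limit }\ \lim_{t\to0,\ t\neq0}\pi^{-1}(\gamma(t))\ \text{ exists in } M. \tag{1}$$
Indeed, $\pi^{-1}\circ\gamma$ is meromorphic at $0$, and it is bounded near $0$ because $\pi$ is proper.

**Proposition 2.1.** (Hironaka [18]; see [4, Theorem 1.10 and §13].) *Let $g^1,\dots,g^s$ be real analytic maps from $\mathbf R^n$ into Euclidean spaces, none identically zero, and let $\Sigma$ be the union of their zero sets. There is a modification with this $\Sigma$, with $M$ and $\pi$ analytic, such that each point of $M$ is the centre of an analytic chart $u\in(-1,1)^n$ in which*
$$g^j\circ\pi=u^{\alpha_j}\,b^j(u),\qquad j=1,\dots,s. \tag{2}$$
*Here $u^{\alpha_j}$ is a monomial and $b^j$ is an analytic vector function without zeros. If the $g^j$ are polynomial, the modification can be taken algebraic.*

This is the principalisation theorem, applied to the product of the ideals generated by the components of the $g^j$. In a local domain, each factor of a nonzero principal ideal is principal, and this gives (2). In such a chart, $E$ is a union of coordinate hyperplanes.

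**Proposition 2.2.** *Let $\pi:M\to\mathbf R^n$ be a modification. Then $M$ is connected, and for every bounded continuous $T:M\to\mathbf R^n$ there is $m\in M$ with $\pi(m)=T(m)$.*

PROOF: Let $M'$ be a component of $M$, and choose $x_0\in\pi(M'\setminus E)$. On $M'$, the homotopy $\pi-(1-t)x_0-tT$, $0\leqslant t\leqslant1$, has compact zero set. At $t=0$ it has exactly one zero, and that zero is regular. Hence $\pi-T$ vanishes somewhere in $M'$.

Taking $T$ constant, we see that each component is mapped onto $\mathbf R^n$. Points outside $\Sigma$ have only one preimage, so there is only one component. ∎

**Proposition 2.3.** *Let $\Psi:\mathbf R^n\to\mathcal C_k$ be semialgebraic, with $\operatorname{dist}(0,\Psi(x))$ locally bounded, and let $h$ be a nonzero polynomial. There is an algebraic modification with $\Sigma\supseteq h^{-1}(0)$ for which one of the following holds.*

(a) *The restriction of $\Psi\circ\pi$ to $M\setminus E$ extends to a continuous semialgebraic map $M\to\mathcal C_k$.*

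(b) *There are an analytic chart $u:U\to(-1,1)^n$ centred at a point $m_0$, with $E\cap U=\{u_1=0\}$, and distinct sets $C_+,C_-\in\mathcal C_k$, such that $\Psi(\pi(m))\to C_\pm$ as $m\to m_0$ with $\pm u_1(m)>0$.*

*If* (a) *holds, then $\Psi$ has no jumps. Conversely, if $\Psi$ has no jumps and $h$ is the polynomial in the definition, then* (a) *holds.*

PROOF: *Step 1: the modification.* Put $d(x,w)=\operatorname{dist}(w,\Psi(x))$. Since $d$ is semialgebraic, there are nonzero polynomials $p_1(x,w,t)$ and $p_2(x,w)$ such that
$$p_1(x,w,d(x,w))\equiv0$$
and $d$ is continuous wherever $p_2\ne0$. Let $g^1(x)$ be the vector of coefficients of $p_1(x,\cdot,\cdot)$, and $g^2(x)$ that of $p_2(x,\cdot)$. Apply Proposition 2.1 to $g^1$, $g^2$ and $g^3=h$.

If $x\notin\Sigma$, then $d$ is continuous at $(x,w)$ for a dense set of $w$. Since $d$ is 1-Lipschitz in $w$, it is continuous at $(x,w)$ for every $w$. Hence $\Psi$ is continuous outside $\Sigma$ (compare [14]).

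*Step 2: limits from an orthant.* Work in a chart satisfying (2). Let $O$ be one of its $2^n$ open orthants, and let $\bar u$ be a point of the chart in the closure of $O$. The cluster set of $\Psi\circ\pi|_O$ at $\bar u$ is
$$\mathcal K=\bigcap_{\varepsilon>0}\overline{\{\Psi(\pi(u)):u\in O,\ \|u-\bar u\|<\varepsilon\}}\subseteq\mathcal C_k .$$
For small $\varepsilon$ these nested sets are nonempty and compact, by local boundedness. They are connected, because $O$ is convex and $\Psi\circ\pi$ is continuous on $O$. Thus $\mathcal K$ is nonempty, compact and connected.

Let $p_u(w,t)$ be the polynomial with coefficient vector $b^1(u)$. Dividing by $u^{\alpha_1}$, we get $p_u(w,d(\pi(u),w))=0$ for $u\in O$. Therefore the distance function $\delta$ of any member of $\mathcal K$ satisfies
$$p_{\bar u}(w,\delta(w))=0\qquad\text{for all } w\in\mathbf R^k. \tag{3}$$
The polynomial $p_{\bar u}$ is nonzero, because $b^1(\bar u)\ne0$.

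Only finitely many continuous functions satisfy (3). To see this, take a cylindrical decomposition adapted to $p_{\bar u}$. Over each open cell of $\mathbf R^k$, the zero set of $p_{\bar u}$ consists of finitely many disjoint continuous graphs. As the cell is connected, $\delta$ follows one of them. There are finitely many open cells and their union is dense, so these choices determine $\delta$.

Hence $\mathcal K$ is finite and connected, so it is a single point. It follows that $\Psi\circ\pi|_O$ has a continuous extension $\Psi_O$ to the closure of $O$ in the chart.

*Step 3: crossing the walls.* Suppose that, in some chart, the extensions from two adjacent orthants differ at a point with exactly one zero coordinate. This point lies in $E$, by Step 1. After recentring, renumbering and rescaling the coordinates, we obtain (b).

Otherwise, in every chart the extensions from adjacent orthants agree on their common wall, and so, by continuity, at the origin. Any two orthants are joined by a chain of adjacent ones, so all the sets $\Psi_O(0)$ coincide. The orthants are dense in the chart, and $\Psi\circ\pi$ is continuous on $M\setminus E$. Therefore $\Psi\circ\pi|_{M\setminus E}$ has a limit at every point of $M$, and it extends continuously. The graph of the extension is the closure of a semialgebraic set, so (a) holds.

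Finally, (a) and (1) show that $\Psi$ has no jumps, with any polynomial whose zero set is $\Sigma$. In case (b), the analytic arc $t\mapsto\pi(u^{-1}(t,0,\dots,0))$ avoids $h^{-1}(0)$ for $t\ne0$, and the one-sided limits of $\Psi$ along it differ. This proves the last assertion. ∎

We also need to truncate constraints. By [13, Proposition 2.1], if $\Delta$ is a lower semicontinuous multifunction on a metric space whose values are convex and meet $B_r$, then $\Delta\cap\overline B_r$ is lower semicontinuous. In particular, if such a $\Delta$ is a continuous map into $\mathcal C_n$, then so is $\Delta\cap\overline B_r$.

**Proposition 2.4.** *Let $C$ be a convex set meeting $B_r$, and let $y\in C\cap\overline B_r$. Suppose that $\langle\zeta,y-y'\rangle\leqslant0$ for all $y'\in C\cap\overline B_r$. Then $-\zeta=v+\lambda y$, where $v$ is normal to $C$ at $y$, $\lambda\geqslant0$, and $\lambda=0$ unless $\|y\|=r$. If $\lambda>0$, then $\langle\zeta,y-y'\rangle<0$ for all $y'\in C\cap B_r$.*

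PROOF: The decomposition is the sum rule for normal cones [24, Corollary 23.8.1]. If $\lambda>0$ and $y'\in C\cap B_r$, then
$$\langle\zeta,y-y'\rangle=\langle v,y'-y\rangle+\lambda(\langle y,y'\rangle-r^2)<0.\qquad∎$$

## 3. RESULTS

Let $\pi:M\to\mathbf R^n$ be a modification and $Y$ a closed subset of $M$. Given $\Delta,\Theta:Y\to2^{\mathbf R^n}$, put $H=\{m\in Y:\pi(m)\in\Delta(m)\}$. We call $(\Delta,\Theta)$ *admissible* if:

(A1) the values of $\Theta$ are nonempty and compact, and they are convex on $H$;

(A2) the set $\{m\in Y:\inf_{z\in\Theta(m)}\langle z,w\rangle\leqslant0\}$ is closed for every $w\in\mathbf R^n$;

(A3) $\Delta$ is lower semicontinuous with nonempty convex values, and $H$ is closed.

The existence statements of Theorems 1.2 and 1.4 both come from the next theorem. It also contains Theorem 1.1, which is the case $\pi=\mathrm{id}$, $Z=\emptyset$.

**Theorem 3.1.** *Let $\pi:M\to\mathbf R^n$ be a modification and $Z\subseteq M$ a null set. Let $\Gamma,\Phi:\mathbf R^n\to2^{\mathbf R^n}$ and $\Delta,\Theta:M\to2^{\mathbf R^n}$. Suppose that:*

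(i) *for $m\notin Z$, we have $\Delta(m)=\Gamma(\pi(m))$ and $\Theta(m)\subseteq\Phi(\pi(m))$;*

(ii) *for $m\in Z$, we have $\Delta(m)\in\mathcal C_n$ and $\Theta(m)=\{\theta(m)\}$, and the maps $\theta$ and $(m,w)\mapsto P_{\Delta(m)}(w)$ are $\sigma$-Lipschitz on $Z$ and $Z\times\mathbf R^n$ respectively;*

(iii) *some compact set meets every $\Delta(m)$.*

*Then there is a null set $N\subseteq\mathbf R^{2n}$, empty if $Z$ is empty, such that $Q(a,q)$ has a solution whenever $(a,q)\notin N$, $Q(a,q)$ is coercive and $(\Delta+a,\Theta+q)$ is admissible.*

We begin with a compact version, in which no perturbation is needed. Its proof is that of [13, Theorem 3.2], with Proposition 2.2 in place of Brouwer's theorem.

**Theorem 3.2.** *Let $\pi$ be a modification, $X\subseteq\mathbf R^n$ a nonempty compact convex set, and $Y=\pi^{-1}(X)$. Let $(\Delta,\Theta)$ be admissible on $Y$, with $\Delta(m)\subseteq X$ for all $m$. Then there are $m\in H$ and $z\in\Theta(m)$ such that $\langle z,\pi(m)-y\rangle\leqslant0$ for all $y\in\Delta(m)$.*

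PROOF: The set
$$W=\Big\{(m,w)\in Y\times\mathbf R^n:\min_{z\in\Theta(m)}\langle z,w\rangle>0\Big\}$$
is open in $Y\times\mathbf R^n$. Indeed, its sections over points of $Y$ are open and convex. So if $(m_0,w_0)\in W$, then $w_0$ is interior to a simplex whose vertices lie in the section over $m_0$. By (A2), these vertices, and hence the whole simplex, lie in the sections over all $m$ near $m_0$.

It follows that
$$F(m)=\{y\in\Delta(m):(m,\pi(m)-y)\in W\}$$
is lower semicontinuous with convex values. Suppose that $F(m)\neq\emptyset$ for all $m\in H$. The multifunction equal to $F$ on $H$ and to $\Delta$ elsewhere then has nonempty convex values. It is lower semicontinuous, because $H$ is closed and $F\subseteq\Delta$. By Michael's theorem [22, Theorem 3.1‴], it has a continuous selection $T:Y\to X$.

Extend $T$ to a continuous map $M\to X$, using Tietze's theorem and $P_X$. Proposition 2.2 gives $m$ with $\pi(m)=T(m)$. Then $m\in Y$, hence $m\in H$, and so $\pi(m)\in F(m)$. This says that $(m,0)\in W$, which is false.

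Thus $F(m)=\emptyset$ for some $m\in H$. For this $m$ we have $\min_{z\in\Theta(m)}\langle z,\pi(m)-y\rangle\leqslant0$ for all $y\in\overline{\Delta(m)}$. The minimax theorem on the compact convex sets $\Theta(m)$ and $\overline{\Delta(m)}$ gives the required $z$. ∎

PROOF OF THEOREM 3.1: For $(m,w,\lambda)\in Z\times\mathbf R^n\times\mathbf R$, write $y=P_{\Delta(m)}(w)$ and put
$$J(m,w,\lambda)=\big(\pi(m)-y,\ \ y-w-\lambda y-\theta(m)\big)\in\mathbf R^{2n}.$$
By (ii), the maps $J$ and $(J,\|y\|)$ are $\sigma$-Lipschitz. Hence $N_0=J(Z\times\mathbf R^n\times\{0\})$ is null in $\mathbf R^{2n}$, and the image $N_1$ of $(J,\|y\|)$ is null in $\mathbf R^{2n+1}$. Let $N$ consist of $N_0$ and of those $(a,q)$ for which $\{r:(a,q,r)\in N_1\}$ is not null. By Fubini's theorem, $N$ is null.

Let $(a,q)$ be as in the statement, and let $K$ be the compact set in the coercivity condition for $Q(a,q)$. Choose $r$ with $(a,q,r)\notin N_1$, so large that $K\subseteq a+B_r$ and every $\Delta(m)$ meets $B_r$. Put $X=a+\overline B_r$. The pair $\big(a+(\Delta\cap\overline B_r),\,\Theta+q\big)$ is admissible on $\pi^{-1}(X)$.

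By Theorem 3.2, there are $m\in M$ and $z\in\Theta(m)$ such that, with $x=\pi(m)$ and $y=x-a$,
$$y\in\Delta(m)\cap\overline B_r,\qquad\langle z+q,y-y'\rangle\leqslant0\quad\text{for all } y'\in\Delta(m)\cap\overline B_r .$$
Write $-(z+q)=v+\lambda y$ as in Proposition 2.4.

Suppose that $m\in Z$. Then $y=P_{\Delta(m)}(y+v)$ and $J(m,y+v,\lambda)=(a,q)$. If $\lambda=0$, this gives $(a,q)\in N_0$. If $\lambda>0$, then $\|y\|=r$, and it gives $(a,q,r)\in N_1$. Both are excluded. So $m\notin Z$, and by (i) we have $\Delta(m)=\Gamma(x)$ and $z\in\Phi(x)$.

If $\lambda>0$, then $x\notin K$, and Proposition 2.4 gives $\langle z+q,x-x'\rangle<0$ for every $x'\in(\Gamma(x)+a)\cap K$. This contradicts coercivity. Hence $\lambda=0$, and $(x,z+q)$ solves $Q(a,q)$. ∎

PROOF OF THEOREM 1.2: We may assume that some $Q(a,q)$ is coercive. Then all values of $\Gamma$ meet a compact set $K_0$.

*Existence.* The multifunction $x\mapsto\Gamma(x)\times\Phi_0(x)$ has no jumps. Proposition 2.3 gives an algebraic modification on which it extends continuously. Limits of products are products, so we obtain continuous semialgebraic maps $\Delta,\Theta_0:M\to\mathcal C_n$ that agree with $\Gamma\circ\pi$ and $\Phi_0\circ\pi$ outside $E$. Since $M\setminus E$ is dense, every $\Delta(m)$ meets $K_0$. Put
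$$\theta_0(m)=P_{\Theta_0(m)}(0),\qquad\Theta(m)=\theta_0(m)+\Phi_1(\pi(m)),\qquad Z=\pi^{-1}(S).$$

Both $\Gamma$ and $\Phi_0$ are continuous outside $\Sigma$, so $S\subseteq\Sigma$ and $Z$ is null. For $m\notin Z$, continuity and density give $\Delta(m)=\Gamma(\pi(m))$ and $\theta_0(m)\in\Phi_0(\pi(m))$. The maps $\theta_0$ and $P_{\Delta(m)}(w)$ are semialgebraic, and $\Phi_1\circ\pi$ is single-valued and locally Lipschitz on $Z$. Thus assumptions (i)–(iii) of Theorem 3.1 hold.

Every pair $(\Delta+a,\Theta+q)$ is admissible, since $\Delta$ is continuous and $\Theta$ is upper semicontinuous with nonempty compact convex values. The first assertion follows.

*Parity.* Let $\Phi=\Phi_0$ be a single-valued map $\varphi$. Define $F:\mathbf R^{2n}\to\mathbf R^{2n}$ by
$$F(x,w)=\big(x-P_{\Gamma(x)}(w),\ \ P_{\Gamma(x)}(w)-w-\varphi(x)\big).$$
The solutions of $Q(a,q)$ correspond bijectively to the points of $F^{-1}(a,q)$, through $w=x-a-\varphi(x)-q$.

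Being semialgebraic, $F$ is $C^1$ outside a closed null set $D$, which we take to contain $\Sigma\times\mathbf R^n$. The set $F(D)$ is null. By Sard's theorem, for almost every $(a,q)$ the fibre $F^{-1}(a,q)$ avoids $D$ and consists of regular points. Such a fibre is discrete and semialgebraic, hence finite.

Suppose first that $\Gamma$ has bounded range. Fix $x_0\notin\Sigma$, and consider on $M\times\mathbf R^n$ the homotopy
$$G_t(m,w)=\Big(\pi(m)-(1-t)x_0-t\big(a+P_{\Delta(m)}(w)\big),\ \ -w+t\big(P_{\Delta(m)}(w)-\theta_0(m)-q\big)\Big).$$
At a zero, the first component confines $m$ to a compact set, and the second then bounds $w$. The map $G_0$ has one zero, which is regular, so $\deg_2G_1=1$.

The semialgebraic map $G_1+(a,q)$ does not depend on $(a,q)$. It agrees with $F\circ(\pi\times\mathrm{id})$ outside $E\times\mathbf R^n$, and it sends $E\times\mathbf R^n$ to a null set. So, for almost every $(a,q)$, the zeros of $G_1$ are regular and correspond to the points of $F^{-1}(a,q)$. Their number is therefore odd.

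In general, apply this argument to $\Gamma\cap\overline B_j$ and $\Delta\cap\overline B_j$, for all integers $j$ with $K_0\subseteq B_j$. For almost every $(a,q)$, each truncated problem has an odd number of solutions and $Q(a,q)$ has finitely many. For large $j$, every solution of $Q(a,q)$ then solves the truncated problem. If $Q(a,q)$ is coercive, the converse also holds for large $j$, by Proposition 2.4, as in the last paragraph of the proof of Theorem 3.1. ∎

PROOF OF THEOREM 1.3: (a) The multifunction $\Gamma^\sharp$ is semialgebraic and has no jumps, and its values meet a fixed compact set. Since $\Phi-\mathrm{id}$ is bounded, $\langle\Phi(\xi)+q,\xi-\xi'\rangle\to+\infty$ as $\|\xi\|\to\infty$, uniformly for $\xi'$ in bounded sets. So all the perturbed problems are coercive, and Theorem 1.2 applies.

(b) Apply Proposition 2.3 to $\Gamma$, with $h=1$. Since $\Gamma$ has jumps, alternative (b) holds; let $m_0$, $U$, $u$ and $C_\pm$ be as stated there. We shall construct a map whose only zero lies on the wall $\{u_1=0\}$, and use the jump to remove that zero.

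Fix $x_0\notin\Sigma$. The manifold $M$ is connected by Proposition 2.2. Hence there is a diffeomorphism $\eta$ of $M$, equal to the identity outside a compact set, with $\eta(m_0)=\pi^{-1}(x_0)$ (see [23, §4]). The map $G=\pi\circ\eta-x_0$ is proper, vanishes only at $m_0$, and is a local diffeomorphism there.

Choose $w\in\mathbf R^k$ such that the points $y_\pm=P_{C_\pm}(w)$ are distinct, and put $s(x)=P_{\Gamma(x)}(w)$. Let $\psi:\mathbf R^k\to[-1,1]$ be Lipschitz and semialgebraic, and equal to $\pm1$ near $y_\pm$. Choose an open neighbourhood $U_0\subseteq U$ of $m_0$ on which $G$ is a diffeomorphism onto its image and
$$\psi(s(\pi(m)))=\operatorname{sign}u_1(m)\qquad\text{for } m\in U_0\setminus E. \tag{4}$$

Put $e=(\partial G/\partial u_1)(m_0)$. The function $\tau\mapsto u_1\big((G|_{U_0})^{-1}(\tau e)\big)$ vanishes at $0$ and has derivative $1$ there. So there is $\varepsilon>0$ such that it is defined and has the sign of $\tau$ for $|\tau|\leqslant\varepsilon$. Let $\beta:M\to[0,\varepsilon]$ be continuous, with compact support in $U_0$ and $\beta(m_0)>0$.

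The map $G\pm\beta e$ has no zero on the compact set $\operatorname{supp}\beta\cap\{\pm u_1\geqslant0\}$. Indeed, a zero $m$ satisfies $G(m)=\mp\beta(m)e$. If $\beta(m)=0$, then $m=m_0$, although $\beta(m_0)>0$. If $\beta(m)>0$, then $u_1(m)$ has the wrong sign. Moreover, $\|G\|$ is bounded away from zero outside $\operatorname{supp}\beta$. Together with (4), this gives
$$\inf_{m\notin E}\big\|\pi(m)-x_0+A(m)+\beta(m)\,\psi(s(\pi(m)))\,e\big\|>0,\qquad\text{where } A=\pi\circ\eta-\pi. \tag{5}$$

The maps $A$ and $\beta$ are continuous with compact support. By the Weierstrass theorem and a semialgebraic cut-off, they are uniform limits of bounded continuous semialgebraic maps. Choose such approximations $A'$, $\beta'$ for which (5) still holds, and define
$$f(x,y)=\begin{cases}x-x_0+A'(\pi^{-1}(x))+\beta'(\pi^{-1}(x))\,\psi(y)\,e&\text{if } x\notin\Sigma,\\ x-x_0&\text{if } x\in\Sigma.\end{cases}$$
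Let $\Phi(x,y)=(f(x,y),\,y-w)$. This map is semialgebraic and differs from the identity by a bounded map. It has no jumps, by (1). Thus $\Phi\in\mathcal O$.

By (5), and since $x_0$ lies outside the closed set $\Sigma$, there is $\delta>0$ with $\|f(x,s(x))\|\geqslant\delta$ for all $x$. Also $f$ is Lipschitz in $y$, with a constant $\kappa$ independent of $x$.

Write $a=(a',a'')$ and $q=(q',q'')$. At a solution $(x,y)$ of $\mathrm{GQVI}(\Gamma^\sharp+a,\Phi+q)$ we have
$$f(x,y)=-q',\qquad y=a''+P_{\Gamma(x)}(w-a''-q'').$$
Hence $\|y-s(x)\|\leqslant2\|a''\|+\|q''\|$, and so
$$\delta\leqslant\|q'\|+\kappa\,(2\|a''\|+\|q''\|).$$
This is impossible for $(a,q)$ near $(0,0)$. ∎

PROOF OF THEOREM 1.4: As before, we may assume that the values of $\Gamma$ meet a fixed compact set. Let $d$ be the maximal rank of $V$, and let $g$ be the vector of its $d\times d$ minors (with $g=1$ if $d=0$). Apply Proposition 2.1 to $g$, so that $\Sigma=\{x:\operatorname{rank}V(x)<d\}$.

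We claim that $\operatorname{ran}V(\pi(m))$ extends from $M\setminus E$ to an analytic map $L:M\to\mathcal G_l$. Let $d>0$, the other case being trivial. In a chart satisfying (2), choose a component of $b$ that does not vanish at the centre. It corresponds to a submatrix $V_{IJ}$ with rows $I$ and columns $J$. Let $V_J$ be the $l\times d$ matrix formed by the columns $J$.

By Cramer's rule, each nonzero entry of $V_JV_{IJ}^{-1}$ is, up to sign, a $d\times d$ minor of $V$ divided by $\det V_{IJ}$. After composition with $\pi$ the monomial in (2) cancels, so this matrix extends analytically near the centre. Its rows $I$ form the identity matrix, so it has rank $d$ throughout. Outside $E$ its range is $\operatorname{ran}V(\pi(m))$. These local extensions agree on overlaps by density, which proves the claim.

Now put $\Delta(m)=\Lambda(\rho(\pi(m)),L(m))$, $\Theta=\Phi\circ\pi$ and $Z=E$. The map $\Delta$ is continuous, and its values meet a fixed compact set. The map $P_{\Delta(m)}(w)$ is a semialgebraic map composed with a locally Lipschitz one, so it is $\sigma$-Lipschitz. Every pair $(\Delta+a,\Theta+q)$ is admissible, and Theorem 3.1 gives the result. ∎

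**Remark 3.3.** (i) If $V$ is polynomial, the modification in the last proof can be taken algebraic. By (1), $\operatorname{ran}V$ has no jumps. Taking orthogonal complements gives the same for kernels.

(ii) If $\Phi_1$ in Theorem 1.2 is also semialgebraic, then so is the set of $(a,q)$ for which $Q(a,q)$ is coercive and unsolvable, because $K$ may be taken to be a closed ball. Being null, this set lies in an algebraic hypersurface.

(iii) The exceptional set in Theorem 1.3(a) cannot be removed for any discontinuous $\Gamma$, even if only continuous operators are considered. Suppose that $\Gamma$ is discontinuous at $x_0$. Then $s(x)=P_{\Gamma(x)}(w)$ is discontinuous at $x_0$ for some $w$. The curve selection lemma gives $\delta>0$ and a continuous semialgebraic $\gamma:[0,1]\to\mathbf R^n$ with $\gamma(0)=x_0$ and $\|s(\gamma(t))-s(x_0)\|\geqslant\delta$ for $t>0$. Put
$$\chi(y)=\max\{0,\ 1-\|y-s(x_0)\|/\delta\},\qquad\Phi(x,y)=\big(x-\gamma(\chi(y)),\ y-w\big).$$
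A solution of $\mathrm{GQVI}(\Gamma^\sharp,\Phi)$ would give $t\in[0,1]$ with $t=\chi(s(\gamma(t)))$. This fails both for $t=0$ and for $t>0$.

(iv) In Theorem 1.4, analyticity cannot be weakened to $C^\infty$ smoothness. The lower semicontinuous constraint in (B) equals $1+\operatorname{ran}V(x)$, where $V(x)=e^{-1/x}$ for $x>0$ and $V(x)=0$ otherwise.

(v) Single-valuedness on $S$ cannot be dropped from Theorem 1.2(ii). On the line, take $\Gamma(x)=x\mathbf R$, $\Phi_0=0$ and $\Phi_1(x)=x+\partial|\cdot|(x)$. The problem $Q(a,q)$ is coercive, but it has no solution when $a\ne0$ and $|q|<1$.

(vi) Theorem 1.4 applies to generalised Nash games without a constant rank condition. Suppose that each of finitely many players minimises $f_i(x)+\langle q_i,x_i\rangle$ over $x_i$, subject to
$$x_i-a_i\in C_i,\qquad A_i(x_{-i})(x_i-a_i)=0 .$$
Let $C_i$ be a compact convex semialgebraic neighbourhood of $0$, and let $A_i$ be an analytic matrix function of the other players' strategies. Let $f_i$ be convex and differentiable in $x_i$, with $\nabla_{x_i}f_i$ locally Lipschitz in $x$. Take $V$ to be the transpose of the block diagonal matrix formed by the $A_i$, and put $\Lambda(L)=L^\perp\cap\prod_iC_i$ and $\Phi=(\nabla_{x_i}f_i)_i$. The map $\Lambda$ is continuous because $0$ is interior to $\prod_iC_i$, and it has bounded range. Hence the game has an equilibrium for almost every $(a,q)$, although its constraints need not be lower semicontinuous.
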